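# How Many Activities Does a Milestone-driven Start-up Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** In the model of Wang (2026), a start-up steers a diffusion toward a milestone by switching among costly activities, and the optimal policy may use arbitrarily many of them. We ask how short the firm's menu can be if it may lose only a fraction $\epsilon$ of the value at stake. **Methodology/results:** The answer depends on the type of the efficient frontier. If the lower boundary is fixed and near the milestone, any number of activities can be perfect complements. The worst-case menu size is then asymptotic to $\ln\rho/\sqrt{12\epsilon}$, where $\rho$ is the ratio of the largest effective-drift to the smallest. If the boundary is far away or free, activities are substitutes, and the worst-case size has order $\epsilon^{-1/2}$, with no dependence on $\rho$. With a free boundary, no menu is worth more than its best single activity with the distance to the milestone divided by an explicit constant $\kappa\in(1.25,1.257)$, and this constant is sharp. **Managerial implications:** An entrepreneur who may choose when to quit loses at most a tenth of the reward by committing to one well-chosen activity. One who faces a tight imposed cut-off may need every activity.

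## 1. Introduction

A young firm can keep only a few activities ready for use, because each sales channel or development track must be staffed and learned in advance. The diffusion models of Wang and Zenios (2022) and Wang (2026) leave this constraint aside. In them, each activity (or control) sets the drift, variance and cost rate of the firm's state, and the firm is rewarded if it reaches a milestone before a lower boundary. Wang (2026) shows that the optimal policy moves along one of three *efficient frontiers*. The lower boundary is fixed and near for type I, fixed and far for type II, and free for type III.

A frontier can be arbitrarily long, and two findings of that paper suggest that shortening it is dangerous. Using only the most cost-effective control can forfeit almost the whole reward. Also, a control can be useless beside either of two others and yet be used when all three are present. We therefore ask how many activities the firm really needs.

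**Main Results.** The three frontiers give the following answers.

| Lower boundary | Interaction of activities | Worst-case menu size for loss $\epsilon$ |
|---|---|---|
| Fixed, near (type I) | Can be perfect complements | $(1+o(1))\ln\rho/\sqrt{12\epsilon}$ |
| Fixed, far (type II) | Substitutes | $\Theta(\epsilon^{-1/2})$ |
| Free (type III) | Substitutes | $\Theta(\epsilon^{-1/2})$ |

For the free boundary we also find the exact worst-case advantage of dynamic over static policies, measured in distance to the milestone.

**Technical Contributions.** When the slope of the value function is used as the coordinate, choosing a menu becomes a weighted problem of approximating a convex function by its tangents. The weights depend on the unknown solution, and the main work is to control them uniformly over all instances. For static policies, we identify a point through which the line representing any control must pass above a known height. This gives one sharp constant that is valid at every state.

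**Managerial Contributions.** A classification the entrepreneur already has to make, near versus far or free, also tells her whether breadth matters and whether activities can be screened a few at a time.

**Organization of the Paper.** §2 reviews earlier work, and §§3–4 set up the problem. §5 treats the fixed boundary and §6 the free one. §§7–8 discuss the results. Proofs are in the Electronic Companion.

## 2. Related Literature

Without costs, one control is optimal for reaching a goal: the one with the largest drift-to-variance ratio (Pestien and Sudderth 1985). Radner and Shepp (1996), Harrison and Sunar (2015) and Wang (2026) solve models whose optimal policies use many controls along a frontier. They characterize exact optimality for a given menu, whereas we compare menus.

The closest work is Wang (2026). Our Proposition 1 extends its three-control Motivating Example 1 to any number of controls and shows that such examples cannot occur for frontier types II and III. Its Proposition 4 brackets the distance from the free boundary to the milestone between two quantities whose ratio can be arbitrarily large. Our Theorem 2 gives a bracket with ratio $\kappa$.

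For a finite-horizon problem, Miao (2026, Proposition 5.3) shows that discretizing a smooth family of controls with mesh $\Delta$ loses $O(\Delta^2)$, with a constant that depends on the instance. We assume no smooth parametrization, and we obtain worst-case bounds with matching lower bounds. Parameter-free guarantees for static policies are known in pricing (Besbes et al. 2022, Bergquist and Elmachtoub 2023). We know of none for costly drift-variance control.

Several of our tools are borrowed. Passing to the Legendre transform is standard and is also used by Miao (2026). The $k^{-2}$ rate and the cube-root allocation of tangents come from polygonal approximation (McClure and Vitale 1975). Our notion of substitutes follows Kelso and Crawford (1982), and the submodularity proof adapts the partial minimization argument of Topkis (1978).

## 3. Model Formulation

Each control $i\in\mathcal D=\{1,\dots,N\}$ has a drift $\nu_i>0$, a volatility $s_i>0$ and a cost rate $c_i>0$. A *menu* is a nonempty set $S\subseteq\mathcal D$. Under a non-anticipating policy $\mathcal A$ with values in $S$, the state follows
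$$dX(t)=\nu_{\mathcal A(t)}\,dt+s_{\mathcal A(t)}\,dW(t),$$
where $W$ is a standard Brownian motion. Let $T$ be the exit time from $(\underline B,\overline B)$ and let $R>0$ be the reward. The value of the menu is
$$V_S(x)=\sup_{\mathcal A}\ \mathbb E_x\Big[R\,\mathbf 1_{\{X(T)=\overline B\}}-\int_0^Tc_{\mathcal A(t)}\,dt\Big].$$
In the free lower boundary problem the entrepreneur also chooses $\underline B$, and $\underline B^*_S$ denotes her optimal choice. We write $V_i$ for $V_{\{i\}}$, the value of a *static* policy.

### 3.1 Discussion of the Loss Criterion

A menu $S$ is *$\epsilon$-optimal* if
$$V_{\mathcal D}(x)-V_S(x)\le\epsilon\,\Omega\quad\text{for all }x,\qquad\text{where }\Omega=\max V_{\mathcal D}-\min V_{\mathcal D}.$$
For a near or free boundary, $\Omega=R$. For a far fixed boundary, $\Omega$ also counts any loss from being obliged to continue.

Our upper bounds on menu size use one menu for all states, and our lower bounds hold at a single state. Both therefore remain valid if the menu may be tailored to the starting state.

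## 4. Preliminaries

As in Wang (2026), the *effective-drift*, *scaled cost* and *cost-effectiveness* of control $i$ are $a_i=2\nu_i/s_i^2$, $h_i=2c_i/s_i^2$ and $CE_i=a_i/h_i$. Put $B^c=\overline B-R\max_iCE_i$. A fixed boundary is *near* if $\underline B>B^c$ and *far* if $\underline B<B^c$. Define
$$G_S(p)=\min_{i\in S}(h_i-a_ip),\qquad\theta_S=\min_{i\in S}h_i/a_i,\qquad w_S=1/|G_S|.$$
The function $G_S$ is concave and decreasing, and it vanishes at $\theta_S$.

**The value function** (Wang 2026, Theorems 1 and 2). With a fixed boundary, $V_S$ is the $C^2$ solution of
$$V_S''=G_S(V_S')\tag{1}$$
with $V_S(\underline B)=0$ and $V_S(\overline B)=R$. With a free boundary, $V_S$ vanishes up to $\underline B_S^*$, has zero slope there, solves (1) to the right of it, and equals $R$ at $\overline B$. Wang excludes ties and the case $\underline B=B^c$. Neither affects this statement, since shooting on the initial slope solves (1) and Itô's formula verifies the solution.

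**Slope as a coordinate.** By (1), $V_S'$ cannot cross $\theta_S$. With a fixed boundary, $V_S$ is therefore strictly concave, linear or strictly convex according as $R/(\overline B-\underline B)$ is above, equal to or below $\theta_S$. With a free boundary it is strictly convex on $[\underline B^*_S,\overline B]$. In the nonlinear cases $|dx|=w_S(p)\,|dp|$, where $p=V_S'(x)$.

The *slope range* $[\alpha_S,\beta_S]$ is the set of values of $V_S'$ between the boundaries. Control $i$ is *used in $S$* if it is the unique minimizer in $G_S(p)$ for some $p\in(\alpha_S,\beta_S)$.

## 5. Fixed Lower Boundary Case

### 5.1 High-Level: Complements and Substitutes

**Proposition 1.** **Case (1).** *For every $N\ge2$ and $\epsilon\in(0,1/2)$ there are an instance with $N$ controls and a near boundary, and a state $x_0$, such that*
$$V_{\mathcal D}(x_0)\ge(1-\epsilon)R,\qquad V_S(x_0)\le\epsilon R\quad\text{for every menu }S\ne\mathcal D.$$
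*Control $N$ is used in $\mathcal D$ and in no other menu except $\{N\}$.*

**Case (2).** *Let the boundary be far. If $i\in S\subseteq S'$ and $i$ is used in $S'$, then $i$ is used in $S$.*

**Intuition.** Control $i$ protects the firm at distances from the lower boundary well above $1/a_i$. It is affordable over distances well below $R\cdot CE_i$. A firm that starts close to a near boundary may need a relay of controls, one for each scale of distance, and a single gap breaks the relay. With a far boundary, adding controls narrows the slope range, so a discarded control never becomes useful again.

### 5.2 Detailed Characterization of the Menu Size

Let $K_{\rm I}(\epsilon,\rho)$ be the least $k$ such that every near instance with $\max_ia_i\le\rho\min_ia_i$ has an $\epsilon$-optimal menu of at most $k$ controls. Define $K_{\rm II}(\epsilon)$ in the same way for all far instances, with no restriction on the effective-drifts. In both definitions $N$ is arbitrary.

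**Theorem 1.** **Case (1).** *As $\epsilon\to0$ and $\rho\to\infty$, at any relative rate,*
$$K_{\rm I}(\epsilon,\rho)=(1+o(1))\,\frac{\ln\rho}{\sqrt{12\epsilon}}.$$

**Case (2).** *For every $\epsilon\in(0,1)$,*
$$\frac1{120\sqrt\epsilon}\ \le\ K_{\rm II}(\epsilon)\ \le\ \frac8{\sqrt\epsilon}+2\log_2\frac{24}\epsilon+3.\tag{2}$$

**Interpretation of Theorem 1.** With a near boundary, every scale of effective-drift can carry an equal share of the cost. The worst instances then need about $(12\epsilon)^{-1/2}$ controls for each factor of $e$ in effective-drift. With a far boundary the shares decay geometrically across scales, and $\rho$ drops out.

## 6. Free Lower Boundary Case

### 6.1 High-Level: Substitutes

The *reach* of a menu is $r(S)=\overline B-\underline B_S^*$, the distance from the milestone within which the venture is worth continuing. Set $r(\emptyset)=0$. Define $K_{\rm III}(\epsilon)$ like $K_{\rm II}(\epsilon)$, over all free-boundary instances.

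**Proposition 2.** *With a free boundary, Proposition 1 Case (2) holds, and $K_{\rm III}(\epsilon)$ satisfies the bounds (2). Moreover, the reach is submodular:*
$$r(S\cup S')+r(S\cap S')\le r(S)+r(S').$$

### 6.2 Detailed Characterization of the Best Static Policy

For $a>0$ and $y\in[0,1]$, define
$$\gamma(a)=\frac{a(1-e^{-a})}{a-1+e^{-a}},\qquad\Gamma(y)=\inf_{a>0}\{\gamma(a)+ay\},\qquad\kappa=1+\int_0^1\frac{y\,dy}{\Gamma(y)}.$$
We show below that $5/4<\kappa\le(12-\ln2)/9<1.257$.

**Theorem 2.** *Consider any instance of the free lower boundary problem.*

*(a) For every $d>0$,*
$$\max_iV_i(\overline B-d)\ \le\ V_{\mathcal D}(\overline B-d)\ \le\ \max_iV_i(\overline B-d/\kappa).$$
*In particular, $\max_ir(\{i\})\le r(\mathcal D)\le\kappa\max_ir(\{i\})$. Neither upper bound holds for all instances if $\kappa$ is replaced by a smaller constant.*

*(b) At every state $x$, $\ V_{\mathcal D}(x)-\max_iV_i(x)\le R/10$.*

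The static reach $r(\{i\})$ is the positive root $r$ of $h_i(a_ir-1+e^{-a_ir})=a_i^2R$. So $N$ scalar equations determine the optimal reach to within a factor $\kappa$, without constructing the frontier.

### 6.3 Comparison with the Myopic Policy

The myopic policy uses only the most cost-effective control, and it can lose almost all of $R$ (Wang 2026, Proposition 5). Theorem 2(b) shows that this failure comes mainly from choosing the wrong control, since switching is worth at most $R/10$. With a near fixed boundary, by contrast, every choice of control can fail (Proposition 1).

The constant $1/10$ cannot be lowered to $1/14$. Take $R=49/48$ and the controls $(a,h)=(1/M,3/2)$ and $(M,M)$, and let $M\to\infty$. At $x=\overline B-1$ both static values tend to $1/48$. Measured from its lower boundary, the dynamic value tends to the parabola $3t^2/4$, continued linearly once its slope is $1$. At $x$ this equals $289/3072$, so the gap tends to $(225/3136)R>R/14$.

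## 7. Discussion

With a far or free boundary, the entrepreneur can compare activities in small groups and permanently discard any that goes unused. With a near boundary this practice is unsafe: Proposition 1 gives an indispensable activity that goes unused in every partial comparison.

The results also bear on financing terms. An investor who imposes a tight cut-off may create a need for many operating capabilities, whereas leaving the exit decision to the entrepreneur makes a focused firm nearly optimal.

## 8. Conclusion

The type of the efficient frontier determines how activities interact and how many are needed. The constants in Theorem 1 Case (1) and Theorem 2(a) are sharp. We have not found the leading constants of $K_{\rm II}$ and $K_{\rm III}$, and we locate the best constant in Theorem 2(b) only between $1/14$ and $1/10$.

---

# The Electronic Companion

## Appendix A. Proof of Results for the Fixed Lower Boundary Case

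Lemmas 1–3 are in Appendix C. We use the following conjugates.

- For a near boundary, $\psi_S(p)=\max_x\{V_S(x)-px\}$ and $\delta=\psi_{\mathcal D}-\psi_S$.
- For a far or free boundary, $\psi_S(p)=\max_x\{px-V_S(x)\}$ and $\delta=\psi_S-\psi_{\mathcal D}$, with $p\ge0$ in the free case.

In all cases $\delta\ge0$. Suppose $V_S$ is strictly concave in the first case; in the second it is always convex. Then $\psi_S$ is $C^1$, with $\psi_S''=w_S$ on the slope range and $\psi_S''=0$ outside it. On an interval $[\alpha,\beta]$, Green's formula reads
$$\delta(p)=(1-\omega)\delta(\alpha)+\omega\,\delta(\beta)-\int_\alpha^\beta g(p,q)\,\delta''(q)\,dq,\tag{3}$$
where
$$\omega=\frac{p-\alpha}{\beta-\alpha},\qquad g(p,q)=\frac{(p\wedge q-\alpha)(\beta-p\vee q)}{\beta-\alpha}.$$

### A.1 Proof of Theorem 1 Case (1)

**Step I: Reduction to tangent approximation.** Choose units so that $R=1$ and $\min_ia_i=1$. Let $[\alpha,\beta]$ be the slope range of $\mathcal D$, and put $\ell=\beta-\alpha$. For $t\in[0,\ell]$, write $H_S(t)=-G_S(\alpha+t)$ and $H=H_{\mathcal D}$. Then $H$ is convex, $1\le H'\le\rho$, and $y_0:=H(0)>0$.

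Put a most cost-effective control in $S$. Then $V_S$ is strictly concave and $H(t)\ge H_S(t)\ge t$. By Lemma 1, $\delta(\alpha)=\delta(\beta)=0$, and $-\delta''\le w_S-w_{\mathcal D}$ on $[\alpha,\beta]$. Also $V_{\mathcal D}(x)-V_S(x)\le\delta(V_S'(x))$. Since $g(p,q)\le q-\alpha$, (3) gives
$$\sup_x\,(V_{\mathcal D}-V_S)\le\int_0^\ell t\Big(\frac1{H_S}-\frac1H\Big)dt.\tag{4}$$

Let $m(dt)=t\,dt/H(t)$. We need three facts.

1. The total mass of $m$ is at most $\int_\alpha^\beta qw_{\mathcal D}\,dq=1$. Also $m\{H\le y\}\le y$, because $t\le H$.
2. If $H(\ell)\ge2y_0$, then $\ell\ge H(\ell)/(2\rho)$. Together with $1\ge\ell^2/(2H(\ell))$, this gives $H(\ell)\le8\rho^2$.
3. Where $H\ge2y_0$, convexity gives $tH'\ge H-y_0\ge H/2$. Hence $d\ln t\le2\,d\ln H$ there.

**Step II: Construction of the menu.** The set $\{H\le\epsilon^2\}$ contributes at most $\epsilon^2$ to (4). Fix $\eta$ with $1/\eta$ a positive integer. Cut the rest of $[0,\ell]$ at the point where $H=2y_0$, and wherever $\lfloor\eta^{-1}\ln H\rfloor$ or $\lfloor\eta^{-1}\ln H'\rfloor$ changes. By fact 2 this produces
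$$Q=O\big(\eta^{-1}(\ln\rho+\ln(1/\epsilon))\big)$$
cells.

Let cell $j$ have length $\ell_j$, mass $m_j$, midpoint $\bar t_j$ and right endpoint $t_j^+$. Let $H_j$ and $H_j'$ be the value and right derivative of $H$ at its left endpoint. Let $\lambda_j,\mu_j\le\eta$ be the increases of $\ln H$ and $\ln H'$ over its interior.

Add to $S$ the first linear piece of $H$ on the cell, so that $H_S\ge H_j$ there. Add also the $n_j+1$ pieces given by Lemma 2. The cell then contributes to (4) at most
$$\frac{t_j^+\ell_j}{H_j}\cdot\frac{H_j'\ell_j}{H_j}\cdot\frac{e^{\mu_j}-1}{24n_j^2}\le\frac{E_j}{24n_j^2},\qquad E_j:=e^{3\eta}\,\frac{t_j^+}{\bar t_j}\,m_j\lambda_j\mu_j.$$
Here we used $m_j\ge e^{-\eta}\bar t_j\ell_j/H_j$, $\ H_j'\ell_j/H_j\le e^{\lambda_j}-1$, and $e^z-1\le e^\eta z$ on $[0,\eta]$.

The ratio $t_j^+/\bar t_j$ is always at most $2$. By fact 3 it is at most $e^{2\eta}$ where $H\ge2y_0$. We bound $\Sigma=\sum_jE_j^{1/3}$ by Hölder's inequality on three groups of cells, using $\sum_j\mu_j\le\ln\rho$.

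- Cells with $H\ge\max(1,2y_0)$ contribute at most $\big(e^{5\eta}\ln(8\rho^2)\ln\rho\big)^{1/3}$, by facts 1 and 2.
- Cells with $H\le2y_0$ have $\sum\lambda_j\le\ln2$, so they contribute $O((\ln\rho)^{1/3})$.
- For each integer $i\ge0$, cells with $e^{-i-1}\le H\le e^{-i}$ have $\sum m_j\le e^{-i}$ and $\sum\lambda_j\le1$. Summed over $i$, they contribute $O((\ln\rho)^{1/3})$.

Hence $\Sigma^3\le(2e^{5\eta}+o(1))\ln^2\rho$, uniformly over instances. Choose
$$n_j=1+\Big\lfloor E_j^{1/3}\sqrt{\Sigma/(24(\epsilon-\epsilon^2))}\Big\rfloor.$$
Then (4) is at most $\epsilon$, and
$$|S|\le1+3Q+\sqrt{\frac{\Sigma^3}{24(\epsilon-\epsilon^2)}}\le\big(e^{5\eta/2}+o(1)\big)\frac{\ln\rho}{\sqrt{12\epsilon}}.$$
Letting $\eta\to0$ proves the upper bound.

**Step III: A matching instance.** Take the controls $(a,h)=(2t,t^2)$, for $t$ in a finite subset of $[1,\rho]$, and identify each control with its $t$. Then
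$$-G_S(q)=q^2(1-z^2),\qquad z=z(q)=\min_{t\in S}|t/q-1|.$$
Make the grid fine enough that $q^{-2}\le w_{\mathcal D}(q)\le(1+\epsilon^2)q^{-2}$ on $[1,\rho]$. Set
$$\underline B=0,\qquad\overline B=\int_1^\rho w_{\mathcal D}\,dq,\qquad R=\int_1^\rho qw_{\mathcal D}\,dq\le(1+\epsilon^2)\ln\rho.$$
This is a near instance with slope range $[1,\rho]$. On that range,
$$\begin{aligned}\psi_{\mathcal D}(p)&=\int_p^\rho(q-p)w_{\mathcal D}\,dq\ \ge\ \ln(\rho/p)-1,\\ \psi_{\mathcal D}(p)-(R-p\overline B)&=\int_1^p(p-q)w_{\mathcal D}\,dq\ \ge\ p-1-\ln p.\end{aligned}\tag{5}$$

Fix $\tau\in(0,1/4)$, put $p=\rho^{1-2\tau}$, and let $x$ be the state with $V_{\mathcal D}'(x)=p$. Suppose a menu $S$ of $k$ controls loses at most $\epsilon R$ at $x$. Then $\delta(p)\le\epsilon R$. For small $\epsilon$ and large $\rho$, (5) gives $\psi_S(p)>\max(0,R-p\overline B)$. The maximum defining $\psi_S(p)$ is therefore not attained at a boundary. So $V_S$ is strictly concave, and its slope range $[\alpha,\beta]\subseteq[1,\rho]$ contains $p$.

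Apply (3) on this range. All three terms on the right are nonnegative, so each is at most $\epsilon R$. Note that $\psi_S(\beta)=0$ and $\psi_S(\alpha)=R-\alpha\overline B$.

If $\beta\ge\rho^{1-\tau}$, then $\omega\le p/\beta\le\rho^{-\tau}$. Otherwise (5) gives $\delta(\beta)\ge\tau\ln\rho-1$, so $\omega=O(\epsilon/\tau)$. In either case $\omega=o(1)$. It follows that $\delta(\alpha)\le2\epsilon R$, and then $\alpha\le\rho^\tau$ by (5). Thus $g(p,q)=(1-\omega)(q-\alpha)\ge(1-o(1))q$ on $[\rho^{2\tau},p]$, and
$$\epsilon R\ge(1-o(1))\int_{\rho^{2\tau}}^{p}\Big(\frac{z^2}{1-z^2}-\epsilon^2\Big)\frac{dq}q.$$

Let $\Delta=\min_{t\in S}|\ln t-\ln q|$. Since $1>z\ge1-e^{-\Delta}$,
$$\frac{z^2}{1-z^2}\ge\frac{4\sinh^2(\Delta/2)}{2-e^{-\Delta}}\ge\frac{\Delta^2}{1+\Delta}.$$
Apply Lemma 3 in the variable $\ln q$, and put $b=(1-4\tau)\ln\rho/(2k)$. We obtain
$$\epsilon(1+\epsilon^2)\ge(1-o(1))(1-4\tau)\Big(\frac{b^2}{3(1+b)}-\epsilon^2\Big).$$
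This forces $b\to0$, and then $k\ge(1-o(1))(1-4\tau)^{3/2}\ln\rho/\sqrt{12\epsilon}$. Let $\tau\to0$. ∎

### A.2 Proof of Theorem 1 Case (2)

The argument covers far and free boundaries together.

**Step I: Reduction to tangent approximation.** Let $[\alpha,\beta]$ be the slope range of $\mathcal D$, and put $\ell=\beta-\alpha$. Put in $S$ a control that attains $G_{\mathcal D}(\beta)$. By Lemma 1, for each $p\in[\alpha,\beta]$ there is a state $x_S(p)=\psi_S'(p)$ at which $V_S$ has slope $p$.

We have $\delta'(\alpha)=x_S(\alpha)-x_{\mathcal D}(\alpha)\ge0$, and hence
$$-\delta'(p)\le\int_\alpha^p(w_{\mathcal D}-w_S)\,dq.$$
In particular $\overline B-x_S(\beta)\le\sigma:=\int_\alpha^\beta(w_{\mathcal D}-w_S)\,dq$. To the right of $x_S(\beta)$ we have $V_S''\le G_{\mathcal D}(\beta)$. Taylor's formula then gives
$$\delta(\beta)=R-V_S(x_S(\beta))-\beta\,(\overline B-x_S(\beta))\le\tfrac12G_{\mathcal D}(\beta)\sigma^2.$$
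Since $V_{\mathcal D}(x)-V_S(x)\le\delta(V_{\mathcal D}'(x))$, integrating the bound on $-\delta'$ yields
$$\sup_x\,(V_{\mathcal D}-V_S)\le\int_\alpha^\beta(\beta-q)(w_{\mathcal D}-w_S)\,dq+\tfrac12G_{\mathcal D}(\beta)\sigma^2.\tag{6}$$

For $y\in[0,1]$, put
$$\chi_S(y)=\frac{G_S(\beta-\ell y)}{G_{\mathcal D}(\alpha)},\qquad\chi=\chi_{\mathcal D},\qquad\xi=1-\frac{\chi}{\chi_S}\in[0,1],\qquad Z=\frac{\ell^2}{G_{\mathcal D}(\alpha)}.$$
Concavity gives $\chi(y)\ge\chi(0)(1-y)+y$. Hence $\chi\ge y$ and $\chi(0)\int_0^1\chi^{-2}\le1$. By Cauchy–Schwarz, the right side of (6) equals
$$Z\int_0^1\frac{y\xi}\chi+\frac Z2\,\chi(0)\Big(\int_0^1\frac\xi\chi\Big)^2\le\frac{3Z}2\int_0^1\xi.$$
The total variation of the convex function $V_{\mathcal D}$ is at most $2\Omega$. It also equals $\int_\alpha^\beta|q|w_{\mathcal D}\,dq\ge Z/4$. So $Z\le8\Omega$, and the loss is at most $12\,\Omega\int_0^1\xi$.

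**Step II: Construction of the menu.** Let $J=\lceil\log_2(24/\epsilon)\rceil$ and $n=2/\sqrt\epsilon$. For $j=1,\dots,J$, the slopes of $\chi$ on $[2^{-j},2^{1-j}]$ lie in $[0,2^j\chi(2^{-j})]$. Add the pieces given by Lemma 2 with $n_j=\lceil n2^{-j/3}\rceil$. The integral of $\xi$ over this block is then at most $2^{-j}/(24n_j^2)$. Since $\sum_{j\ge1}2^{-j/3}<4$,
$$12\int_0^1\xi\le\frac2{n^2}+12\cdot2^{-J}\le\epsilon,\qquad|S|\le1+4n+2J.$$
This is the upper bound in (2).

**Step III: A matching instance.** Given $k$, take a free boundary and the controls $(a,h)=(2t,2+t^2)$ for $t=j/(10k)$, $j=1,\dots,10k$. On $[0,1]$,
$$G_S(q)=2-q^2+\min_{t\in S}(q-t)^2\in[1,3].$$
Set $R=\int_0^1qw_{\mathcal D}\,dq\le1/2$, so that the slope range of $\mathcal D$ is $[0,1]$. Let $x$ be the state with $V_{\mathcal D}'(x)=1/2$. For $|S|\le k$ and $p=V_S'(x)$,
$$V_{\mathcal D}(x)-V_S(x)=\delta(p)+\big[\psi_{\mathcal D}(p)+V_{\mathcal D}(x)-px\big].$$
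The bracket is convex in $p$, has minimum $0$ at $p=1/2$, and has second derivative at least $1/3$ on $[0,1]$. It is therefore at least $1/96$ if $|p-1/2|\ge1/4$.

Otherwise apply (3) on $[0,1]$. For $q\in[1/4,3/4]$ we have $g(p,q)\ge1/16$ and $-\delta''\ge(G_S-G_{\mathcal D})/9$. Lemma 3 gives
$$\delta(p)\ge\frac1{144}\Big(\frac1{96k^2}-\frac1{200k^2}\Big)\ge\frac1{28800k^2}.$$
In both cases the loss is at least $R/(120k)^2$.

Finally, fix the boundary at $\underline B^*_{\mathcal D}$. This gives a far instance with the same $V_{\mathcal D}$ and no larger $V_S$. The lower bound in (2) follows for both problems. ∎

### A.3 Proof of Proposition 1

Case (2) follows from Lemma 1, because a unique minimizer in $S'$ that lies in $S$ is also the unique minimizer in $S$.

For Case (1), take $\underline B=0$, $\overline B=R=1$ and $M>2$. Set
$$a_i=M^{2i},\qquad\theta_i=M^{2i-3},\qquad h_i=a_i\theta_i,\qquad x_0=M^{1-2N},$$
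and define $\theta_{N+1}$ by the same formula. The boundary is near because $\theta_1<1$.

By concavity, $V_{\mathcal D}'(x_0)\le1/x_0=\theta_{N+1}$. We split $1-V_{\mathcal D}(x_0)=\int_{x_0}^1V_{\mathcal D}'\,dx$ according to slope. Slopes below $2\theta_1$ contribute at most $2/M$. For slopes $q\in[2\theta_i,2\theta_{i+1}]$ we have $|G_{\mathcal D}(q)|\ge a_iq/2$, so they contribute at most $4\theta_{i+1}/a_i=4/M$. Thus $V_{\mathcal D}(x_0)\ge1-(4N+2)/M$.

Now let $j$ be the smallest index missing from $S$.

If $j=1$, then $\theta_S>1$. So $V_S$ is convex and $V_S(x_0)\le x_0\le1/M$. For $p<\theta_S$, the quantity $a_i(\theta_i-p)$ increases with $i\in S$, so only the smallest index in $S$ is used.

If $j\ge2$, let $V=V_{\{1,\dots,j-1\}}$. This function is concave and increasing, and $V''\ge-a_{j-1}V'$. Hence
$$1\ge V'(0)\,(1-e^{-a_{j-1}})/a_{j-1},$$
so $V'(0)\le2a_{j-1}<\theta_{j+1}$. For every $i>j$ we then have $h_i-a_iV'>0>V''$. Thus $V$ solves (1) for $S$, no control above $j$ is used, and $V_S(x_0)\le2a_{N-1}x_0=2/M$.

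Take $M\ge(4N+2)/\epsilon$. Control $N$ is used in $\mathcal D$, since otherwise deleting it would leave the solution of (1) unchanged. ∎

## Appendix B. Proof of Results for the Free Lower Boundary Case

### B.1 Proof of Theorem 2

**Step I: Notation and bounds for one control.** For a nonincreasing Lipschitz function $G$ with $G(0)>0$, let $F$ solve $F''=G(F')$ with $F(0)=F'(0)=0$. Its slope $p(z)$ at level $z$ satisfies
$$\int_0^{p(z)}\frac{q\,dq}{G(q)}=z.\tag{7}$$
The distance between levels $v$ and $R$ is $\int_v^Rdz/p(z)$, so it increases when $G$ is lowered. For $G=G_S$, the function $F$ is a translate of $V_S$.

Fix $x<\overline B$ and let $v=\max_iV_i(x)<R$. Choose units so that $\overline B-x=1$ and $R-v=1$. Put $u=(\sqrt R-\sqrt v)^2\in(0,1]$, so that
$$R=\frac{(1+u)^2}{4u},\qquad v=\frac{(1-u)^2}{4u}.$$
The lower bound in (a) is immediate. For the upper bound we must show that $V_{\mathcal D}$ has fallen to level $v$ within distance $\kappa$ of $\overline B$.

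Fix a control $(a,h)$ and write $G_i(p)=h-ap$. Let $f$ be its function $F$, shifted so that $f(0)=v$. Then $f(1)\ge R$, so the mean of $f'$ on $[0,1]$ is at least $1$. We claim that
$$G_i(1)>0,\qquad G_i(2/3)\ge2u,\qquad G_i(1)\ge\gamma(a)\big(1-\sqrt{2vh}\big).\tag{8}$$

The first inequality holds because $f'<h/a$.

For the second, Jensen's inequality applied to (7) gives $f\ge(f')^2/(2G_i(2f'/3))$. Equivalently, $((\sqrt f)')^2\le G_i(2f'/3)/2$. Since $G_i$ is affine and decreasing,
$$u\le\int_0^1\big((\sqrt f)'\big)^2\le\tfrac12G_i\Big(\tfrac23\int_0^1f'\Big)\le\tfrac12G_i(2/3).$$

For the third, let $p=f'(0)$. By (7), $p\le\sqrt{2vh}$. Solving the linear equation for $f$ gives
$$1\le f(1)-f(0)=p+\frac{G_i(p)}{a+\gamma(a)}.$$
Hence $G_i(1)=G_i(p)-a(1-p)\ge(1-p)\gamma(a)$, which proves (8).

Next, the identity $\gamma(a)=\int_0^1e^{-at}dt\big/\int_0^1(1-t)e^{-at}dt$ shows that $1<\gamma<2$, with $\gamma(0+)=2$ and $\gamma(\infty)=1$. The control $(a,a+\gamma(a))$ has $F(1)=1$. Applying (8) to it with $v=0$ gives $\gamma(a)+a/3\ge2$. Therefore $\Gamma=2$ on $[1/3,1]$, and $1+3y\le\Gamma\le2$ on $[0,1/3]$, with $\Gamma<2$ near $0$. This gives the stated bounds on $\kappa$, and also
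$$\kappa=\frac{11}9+\int_0^{1/3}\frac{y\,dy}{\Gamma(y)}.\tag{9}$$

**Step II: The upper bound in (a).** Let $\tilde G=\min(G_{\mathcal D},2u)$. Let $\tilde F$ be the corresponding solution, and $\tilde d$ its distance between levels $v$ and $R$. It suffices to show that $\tilde d\le\kappa$. By (8),
$$\tilde G(1-y)=2u\ \text{ on }[\tfrac13,1],\qquad\tilde G(1-y)\ge6uy\ \text{ on }[0,\tfrac13].$$
Since $\tilde F(t)\le ut^2$, we have $\tilde F^{-1}(v)\ge\sqrt{v/u}$. Also,
$$\tilde F^{-1}(R)-R=\int_0^{p(R)}\frac{1-q}{\tilde G(q)}\,dq\le\int_0^1\frac{1-q}{\tilde G(q)}\,dq.$$
Combining these estimates gives
$$\tilde d\ \le\ 1+\frac u4-\frac1{36u}+\int_0^{1/3}\frac{y\,dy}{\tilde G(1-y)}\ \le\ 1+\frac u4+\frac1{36u}.\tag{10}$$

*Case $u\le1/7$.* The trapezoid bound for the convex function $q/(3(1-q))$ on $[2/3,4/5]$ gives
$$\int_0^{4/5}\frac{q\,dq}{\tilde G(q)}\le\frac1{2u}\Big(\frac29+\frac2{15}\Big)=\frac8{45u}<\frac9{49u}\le v.$$
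By (7), the slope exceeds $4/5$ above level $v$. Hence $\tilde d\le5/4$.

*Case $1/7\le u\le2/3$.* The last expression in (10) is convex in $u$ and is below $5/4$ at both endpoints.

*Case $u\ge2/3$.* Put $\zeta(y)=\sqrt{v/(y(1-y))}$. We claim that
$$\tilde G(1-y)\ge(1-\zeta(y))\,\Gamma(y)\qquad\text{on }(0,\tfrac13].\tag{11}$$
We may assume $\zeta(y)\le1$, and we check each function in the minimum defining $\tilde G$. The constant $2u$ satisfies the bound because $1-u\le2\sqrt v\le\zeta$ and $\Gamma\le2$. A control with $h\ge a+\gamma(a)$ satisfies it by the definition of $\Gamma$.

For any other control, write $\gamma=\gamma(a)$. By (8),
$$G_i(1-y)\ge\gamma+ay-\gamma\sqrt{2v(a+\gamma)}.$$
Moreover,
$$\gamma+ay=(1-y)\gamma+y(a+\gamma)\ge2\sqrt{y(1-y)\gamma(a+\gamma)}.$$
Since $\gamma\le2$, it follows that $\gamma\sqrt{2v(a+\gamma)}\le\zeta\cdot(\gamma+ay)$. This proves (11).

Rewrite (11) as $1/\tilde G\le1/\Gamma+\zeta/\tilde G$. Using $\tilde G(1-y)\ge6uy$ and $\int_0^{1/3}\zeta\le\sqrt{2v}$, we obtain from (9) and (10)
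$$\tilde d-\kappa\le\frac u4-\frac1{36u}-\frac29+\frac{\sqrt{2v}}{6u}\le(1-u)\Big(\frac1{6\sqrt2\,u^{3/2}}-\frac14\Big)\le0,$$
where the last step uses $u^3\ge8/27>2/9$.

**Step III: Sharpness in (a).** Take $R=1$. Let $A_n$ be increasing finite sets whose union is dense in $(0,\infty)$, and let $\mathcal D_n=\{(a,a+\gamma(a)):a\in A_n\}$. Every one of these controls has reach $1$. Also $G_{\mathcal D_n}(1-y)\downarrow\Gamma(y)$ and $\theta_{\mathcal D_n}\downarrow1$.

Since $G_{\mathcal D_n}\ge1$ on $[0,1]$, the terminal slope $\beta_n$ lies in $(1,\theta_{\mathcal D_n})$. Using $\int_0^{\beta_n}qw_{\mathcal D_n}\,dq=1$,
$$r(\mathcal D_n)=1+\int_0^{\beta_n}(1-q)w_{\mathcal D_n}\,dq\ \ge\ 1+\int_0^1(1-q)w_{\mathcal D_n}\,dq-(\theta_{\mathcal D_n}-1).$$
The right side tends to $\kappa$ by monotone convergence.

**Step IV: Proof of (b).** Let $J=u(\tilde d-1)^+$. By (7) and $\tilde G\le2u$, the function $\sqrt{\tilde F}$ has slope at most $\sqrt u$. Since $\tilde G\le G_{\mathcal D}$, it follows that $\sqrt{V_{\mathcal D}(x)}\le\sqrt v+J/\sqrt u$. Equivalently,
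$$\frac{V_{\mathcal D}(x)-v}R\le\frac{4J(1-u+J)}{(1+u)^2}.$$

If $u\le1/7$, then $J\le u/4$. The right side is at most $1/10$ because $17u^2-16u+2>0$ on $[0,1/7]$.

If $u\ge1/7$, then (10) gives $J\le\bar J:=u^2/4+1/36$. Expanding,
$$(1+u)^2-40\bar J(1-u+\bar J)=\Big(u-\frac35\Big)^2\Big(7u-\frac52u^2-\frac9{10}\Big)+\frac{29u^2-22u}{45}+\Big(\frac{81}{250}-\frac{23}{162}\Big).$$
On $[1/7,1]$ the three terms are at least $0$, $-0.1$ and $0.18$ respectively. Their sum is positive, which proves (b). ∎

### B.2 Proof of Proposition 2

The first claim follows from Lemma 1, and the second was proved in §A.2. For the third, set $w_\emptyset=0$ and $\theta_\emptyset=\infty$, and for $0<P<\theta_S$ define
$$\Phi(S,P)=\frac RP+\int_0^P\Big(1-\frac qP\Big)w_S(q)\,dq.$$
Differentiating in $P$ shows that $\Phi(S,P)\ge r(S)$, with equality at $P=\beta_S$ when $S\ne\emptyset$.

Take nonempty $S$ and $S'$, labeled so that $P=\beta_S\le P'=\beta_{S'}$. On $[0,P]$ we have $w_{S\cup S'}=\max(w_S,w_{S'})$, and hence $w_{S\cup S'}-w_S\le w_{S'}-w_{S\cap S'}$. Also $1-q/P\le1-q/P'$. Therefore
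$$\Phi(S\cup S',P)-\Phi(S,P)\le\Phi(S',P')-\Phi(S\cap S',P'),$$
which gives submodularity. ∎

## Appendix C. Supplementary Lemmas

**Lemma 1.** *Let $S\subseteq S'$. For a far or free boundary, $[\alpha_{S'},\beta_{S'}]\subseteq[\alpha_S,\beta_S]$. If the boundary is fixed and both value functions are strictly concave, the inclusion is reversed.*

*Proof.* We have $V_S\le V_{S'}$, with equality at $\overline B$, so $V_{S'}'(\overline B)\le V_S'(\overline B)$. At a fixed lower boundary, likewise, $V_{S'}'(\underline B)\ge V_S'(\underline B)$. With a free boundary, both slope ranges start at $0$. For a far boundary both functions are convex, since $\theta_S\ge\theta_{S'}\ge\theta_{\mathcal D}$. ∎

**Lemma 2.** *Let $f$ be piecewise linear, and convex or concave, on an interval $I$ of length $\ell$. Suppose its slope varies by $\Delta$ over $I$. For each integer $n\ge1$, some set of at most $n+1$ of its linear pieces has an envelope $\hat f$ with $\int_I|f-\hat f|\le\ell^2\Delta/(24n^2)$.*

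*Proof.* Extend $f$ to $\mathbb R$ by its end pieces. Tile $\mathbb R$ by intervals of length $b=\ell/n$ with a uniformly random offset. For each tile that meets $I$, select the piece active at its center. Almost surely this selects at most $n+1$ pieces.

At a point $t$ whose tile has center $z$, the error is at most the integral of $|t-y|\,|f''|(dy)$ over $y$ between $t$ and $z$. A given $y$ lies between them with probability $(1/2-|t-y|/b)^+$. The expected total error is therefore at most
$$2\Delta\int_0^{b/2}t\Big(\frac12-\frac tb\Big)dt=\frac{\Delta b^2}{24}.$$
Some offset does at least this well. ∎

**Lemma 3.** *Let $\Delta(t)$ be the distance from $t$ to a nonempty set of at most $k$ points, and let $\phi$ be nondecreasing. On any interval $I$ of length $\ell$,*
$$\int_I\phi(\Delta(t))\,dt\ge2k\int_0^{\ell/(2k)}\phi(z)\,dz.$$

*Proof.* The set $\{\Delta\le z\}$ has measure at most $2kz$. So the increasing rearrangement of $\Delta$ on $I$ is at least $y/(2k)$ at each $y\in[0,\ell]$. Integrating $\phi$ gives the claim. ∎
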